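\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title{Universality of the Symmetries of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A generic shallow ReLU network is determined by its function up to permuting and rescaling neurons. We determine how badly this fails for deeper networks, by studying the space of all parameters that realize a given function, taken modulo a free action of these standard symmetries. The compact spaces that arise are exactly the finite simplicial complexes, and all of them occur once a second hidden layer of width two is added. The complexity persists for generic parameters. Every finite homotopy type occurs on an open set of parameters, and a closed manifold occurs on a set of positive measure if and only if it has a stably parallelizable smooth structure. We also prove that deciding whether such a network is identifiable is complete for the universal theory of the reals.
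\end{abstract}

\maketitle

\section{Introduction}

The $n$ neurons in a hidden layer of a ReLU network can be permuted, and rescaled by positive numbers, without changing the function computed. These operations form a group $H_n\leq \mathrm{GL}_n(\R)$. For an architecture $(n_0,\ldots,n_{L+1})$, let $\Omega=\Omega_{(n_0,\ldots,n_{L+1})}$ be the space of tuples of affine maps $A_i:\R^{n_{i-1}}\to\R^{n_i}$. The \textit{realization map} is
$$
\rho(A_1,\ldots,A_{L+1})=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
$$
where $\sigma(t)=\max\{0,t\}$ acts on each coordinate. It is invariant under $H=H_{n_1}\times\cdots\times H_{n_L}$. Following \cite{Ram}, we write $\rho^{-1}(\theta)$ for the \textit{fibre} $\{\theta'\in\Omega:\rho(\theta')=\rho(\theta)\}$, and we call $\theta$ \textit{identifiable} if its fibre is a single $H$-orbit. We say that $\theta$ has \textit{reduced fibre} $X$ if there is an $H$-equivariant homeomorphism
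$$
\rho^{-1}(\theta)\simeq H\times X.
$$
The space $X$ records the hidden symmetries of $\theta$, in the sense of \cite{GLR}.

For one hidden layer, the symmetries were classified by Petzka, Trimmel and Sminchisescu \cite{PTS} and by Ramakrishnan \cite{Ram}, and the generic reduced fibre is a point. For deep networks, the results of \cite{RK,PL,GLR} led to the theorem of Grillo and Mont\'ufar \cite{GM} that identifiable parameters contain a nonempty open set whenever the input and hidden widths are at least two. Far less is known about the remaining parameters. Fibres can be disconnected \cite{GLMW}, and they can have excess dimension on an open set of networks from which no neuron can be removed \cite{GM}. Zhang and B\"olcskei \cite{ZB} give rewriting rules that generate all functional equivalences, but the rules change the architecture and so do not describe a fibre. The furthest-reaching description is due to Gegenfurtner, Grillo and Mont\'ufar \cite{GGM}. They find the generic fibres for two hidden layers when $n_1\leq n_0$, and they point out that no general description is known beyond one hidden layer.

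We determine which compact spaces are reduced fibres. A second hidden layer with two neurons turns out to produce everything that any architecture can.

\begin{theorem}\label{thm:all}
A nonempty compact space is the reduced fibre of some parameter of some architecture if and only if it is homeomorphic to a finite simplicial complex. Every such space occurs in an architecture $(2,n,2,1)$.
\end{theorem}

One might hope that complicated fibres are confined to a set of measure zero, so that the generic classifications of \cite{Ram,GGM} could still be extended. Our main result shows that they are not. It also determines exactly which closed manifolds occur generically. Recall that a smooth manifold $M$ is \textit{stably parallelizable} if $TM\oplus\R^k$ is trivial for some $k$.

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item Let $M$ be a nonempty compact stably parallelizable smooth manifold, possibly with boundary. There are an $n$ and a nonempty open set $U\subset\Omega_{(2,n,2,1)}$ such that the fibre of every $\theta\in U$ is a smooth submanifold equivariantly diffeomorphic to $H\times M$. In particular, every nonempty finite simplicial complex is homotopy equivalent to the reduced fibre of all parameters in some nonempty open set.
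\item Conversely, if a closed topological manifold is the reduced fibre of a non-null set of parameters of any architecture, then it has a stably parallelizable smooth structure.
\end{enumerate}
\end{theorem}

Thus every closed orientable manifold of dimension at most three, every compact Lie group and every exotic sphere occurs on an open set. The projective planes $\R P^2$ and $\mathbb{C}P^2$ occur too, but only on null sets, whatever the depth. No Lie group acts transitively on a surface of genus two \cite{Mos}, so even generic hidden symmetries cannot be the orbits of a Lie group acting on $\Omega/H$. None of this comes from removable neurons: a narrower network with the same function would give a point of the fibre with nontrivial stabilizer. The open sets we construct are small, and we make no claim about their probability under standard initializations.

The construction is efficient, and so it also settles the complexity of identifiability. Let $\exists\R$ be the class of problems reducible in polynomial time to the solvability over $\R$ of systems of integer polynomial equations and inequalities. Let $\forall\R$ be the class of their complements. It contains coNP.

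\begin{theorem}\label{thm:complexity}
Deciding whether a rational parameter $\theta\in\Omega_{(2,n,2,1)}$ is identifiable, with $n$ part of the input, is $\forall\R$-complete.
\end{theorem}

These are universality theorems in the spirit of Mn\"ev \cite{Mn}. Our encoding of arithmetic adapts an idea of Bertschinger, Hertrich, Jungeblut, Miltzow and Weber \cite{BHJMW}, who proved that fitting a shallow network with two outputs to finite data is $\exists\R$-complete. They store variables as slopes on strips in the plane, impose linear relations where strips cross, and obtain inversion from two outputs that share their breaklines. In their setting the constraints are freely chosen data points. In ours the entire function is prescribed, so the network must conceal some of its own neurons. We must then exclude every other network of the same architecture, generic or not, by an argument that survives perturbation of all the weights. That a layer can conceal neurons of the preceding layer was observed in \cite{GLR,GGM}, and the use of bends to detect earlier neurons goes back to \cite{RK,PL}.

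The mechanism is visible in a small example. For $-2\leq s<t\leq 2$, the function
$$
\frac{3+t}{t-s}\,\sigma(y-s)-\frac{3+s}{t-s}\,\sigma(y-t)
$$
equals $0$ for $y\leq-2$ and $3+y$ for $y\geq2$. If the next layer is inactive on the strip $|y|<2$, these two neurons can slide without being noticed. We arrange many such strips and activate the next layer at some of their crossings, so that the sliding neurons must satisfy equations. Section \ref{sec:diagrams} shows that these equations are universal. Section \ref{sec:network} builds the network, Section \ref{sec:fibre} computes its fibre, and Section \ref{sec:proofs} proves the theorems.

\section{Notation and Preliminaries}

\subsection{Notation}
A parameter $\theta\in\Omega_{(2,n,2,1)}$ consists of affine functions $l_1,\ldots,l_n$ on the $(x,y)$-plane, vectors $w_1,\ldots,w_n,\beta,v\in\R^2$, and a number $C$. We write
$$
z=(z_1,z_2)=\beta+\sum_{i=1}^n w_i\,\sigma(l_i),\qquad \rho(\theta)=v_1\sigma(z_1)+v_2\sigma(z_2)+C,
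$$
and we use primes for the data of a second parameter $\theta'$. The \textit{lines} of $\theta$ are the zero sets of the nonconstant $l_i$. The \textit{kink} of $z$ along a line $\ell$ is $\sum w_i|l_i|$, summed over the neurons whose line is $\ell$. It is determined by the values of $z$ near any point of $\ell$ that lies on no other line. Since $2\sigma(t)=|t|+t$, the kinks determine $z$ up to an affine map.

\subsection{Preliminaries from topology and real algebraic geometry}
A system of smooth equations $F_i=0$ and inequalities $G_j\geq0$ is \textit{regular} if, at each solution, at most one $G_j$ vanishes and the differentials of the $F_i$ and of that $G_j$ are linearly independent. Its solutions then form a manifold with boundary. Ehresmann's fibration theorem, applied to the straight-line homotopy between two systems, gives the following standard fact.

\begin{lemma}\label{lem:stability}
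Let a system be regular on a compact set $Q\subset\R^d$, with no solution on the boundary of $Q$. Then every sufficiently $C^1$-close system is regular on $Q$. Its solution set in $Q$ is diffeomorphic to the original one and lies in any prescribed neighbourhood of it.
\end{lemma}

We use the following facts from \cite[Ch.~2, 9]{BCR} and \cite[Ch.~6]{vdD}. Sets defined by first-order formulas over $\R$ are semialgebraic, and compact semialgebraic sets are homeomorphic to finite simplicial complexes. A semialgebraic equivalence relation has a semialgebraic set of representatives. Finally, Hardt's theorem says that the target of a continuous semialgebraic map splits into finitely many cells, each homeomorphic to a Euclidean space, over which the map is semialgebraically a product projection.

\section{Diagrams of Sliding Neurons}\label{sec:diagrams}

In this section we encode polynomial systems in the positions of sliding neurons. For $s=(s^-,s^+)$ with $-2\leq s^-<s^+\leq2$, put
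$$
w^-(s)=\frac{(3-s^+,\,3+s^+)}{s^+-s^-},\qquad w^+(s)=-\frac{(3-s^-,\,3+s^-)}{s^+-s^-}.
$$
All four coordinates are nonzero. If $\Lambda,E$ are linearly independent affine functions, these are the only vectors for which
\begin{equation}\label{eq:pair}
w^-(\Lambda-s^-E)+w^+(\Lambda-s^+E)=(3E-\Lambda,\;3E+\Lambda).
\end{equation}
The corresponding pair of neurons computes
\begin{equation}\label{eq:Y}
Y(s)=w^-(s)\,\sigma(\Lambda-s^-E)+w^+(s)\,\sigma(\Lambda-s^+E),
\end{equation}
which is independent of $s$ wherever $|\Lambda|>2|E|$. Since $w^-+w^+=(-1,1)$ and $\sigma$ is $1$-Lipschitz, we have, however close $s^-$ and $s^+$ may be,
\begin{equation}\label{eq:bound}
\|Y(s)\|_\infty\leq|\Lambda|+7|E|\quad\text{at every point.}
\end{equation}

\begin{defin}
A \textit{diagram} consists of finitely many distinct rational lines $y=k_bx+h_b$, called \textit{tracks}, and a set of their crossing points, called \textit{junctions}. The junctions have distinct abscissae, and every track contains at least one junction. Each junction has a \textit{type} $j\in\{1,2\}$, and some tracks are marked as \textit{pegged}. We write $b\in J$ if the track $b$ passes through the junction $J$.
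\end{defin}

A \textit{state} $s$ assigns a pair $s_b$ as above to each track. The base state $s^\circ$ has $s^\circ_b=(-1,1)$ for all $b$, and $B(\eta)$ is the box $\|s-s^\circ\|_\infty\leq\eta$. For a junction $J$ of type $j$, let
$$
\Phi_J(s)=\sum_{b\in J}(p_b,\;k_bp_b,\;q_b),\qquad\text{where } p_b=w^-_j(s_b),\quad q_b=-s_b^-p_b.
$$
Given a state $s$, let $\Sigma(s)$ be the following system in an unknown state $s'$:
$$
\Phi_J(s')=\Phi_J(s)\ \text{ for all junctions } J,\qquad s'^-_b\geq-1\ \text{ for all pegged } b.
$$

\begin{proposition}\label{prop:diagram}
Let $X=\{F_i=0,\ G_j\geq0\}\subset\R^d$ be a nonempty compact set defined by rational polynomials. There is a diagram with the following property. For each $\eta\in(0,1)$ there is an embedding $\iota:X\to B(\eta/2)$ such that, for every $\xi\in X$, the solution set of $\Sigma(\iota(\xi))$ in $B(1/2)$ is $\iota(X)$. Both $\iota$ and its inverse are given by rational functions over $\Q$. If the system defining $X$ is regular, then $\Sigma(\iota(\xi))$ is regular on $B(1/2)$.
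\end{proposition}

\begin{proof}
\textit{Step 1: linear equations and reciprocals.} As in \cite{AAM}, we first replace multiplication by inversion. Fix a small rational $r>0$, impose $t_0=1+r$, and put $t_i=1+r\xi_i$ for $1\leq i\leq d$. For a suitable $D\geq1$, the quantities $r^DF_i(\xi)$ and $r^DG_j(\xi)$ are homogeneous polynomials in $t_0-1,\ldots,t_d-1$ whose coefficients do not involve $r$. They can be computed by rational linear combinations and squarings. Store each intermediate value $u$ in a new unknown equal to $1+u$. If $t=1+u$, the equations
$$
t'=2-t,\qquad t''=\tfrac12(1/t+1/t'),\qquad t'''=2-1/t''
$$
give $t'''=1+u^2$. Require the unknowns storing the $r^DF_i$ to equal $1$, and those storing the $r^DG_j$ to be at least $1$. Every equation now has the form
\begin{equation}\label{eq:linear}
\sum_i\kappa_i(t_{a_i}-1)=\gamma,
\end{equation}
where each $t_{a_i}$ is an unknown or the reciprocal of one, and $\kappa_i\neq0$. The constant $\gamma$ is zero except in $t_0-1=r$, which is the only place where $r$ appears. For small $r$ the positive solutions correspond to the points of $X$, and they tend uniformly to $(1,\ldots,1)$ as $r\to0$.

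\textit{Step 2: the equations at a junction.} For either type $j$, the numbers $(p_b,q_b)$ are smooth coordinates for $s_b$, since
$$
s_b^-=-q_b/p_b,\qquad s_b^+=(3-q_b)/(p_b-(-1)^j).
$$
We use two kinds of tracks. \textit{Variable} tracks come in pairs of partners $a,\bar a$, which cross at a junction of type $1$ lying on no other track. Setting $\Phi_J$ equal to $\Phi_J(s^\circ)$ there gives $p_a=p_{\bar a}=1$ and $q_a+q_{\bar a}=2$. The curve $p_a=1$ is parametrized by
$$
s_a=\left(\frac{3t_a-5}{t_a+1},\ \frac{3t_a-1}{t_a+1}\right),\qquad t_a=\frac{1+s_a^+}{3-s_a^+},
$$
and $t_a>0$ in $B(1/2)$. On this curve $q_a=8/(1+t_a)-3$, so the remaining equation is $t_at_{\bar a}=1$. Moreover $s_a^-\geq-1$ is equivalent to $t_a\geq1$, and $w_2^-(s_a)=2+\frac32(t_a-1)$.

Each junction of type $2$ will lie on some variable tracks and on one \textit{slack} track, which contains no other junction. Let $k_0$ be the slope of the slack track, and set $\Phi_J=\Phi_J(s^\circ)+(0,\frac32\gamma,0)$. The first and third equations determine the state of the slack track. What remains is
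\begin{equation}\label{eq:junction}
\sum_{\text{variable }b\in J}(k_b-k_0)(t_b-1)=\gamma.
\end{equation}

\textit{Step 3: the diagram.} Start with a horizontal variable track for each unknown of Step 1, pegged if that unknown must be at least $1$. Whenever we create a variable track, we also add its partner, with slope greater by one.

Two variable tracks $a,b$ can be \textit{linked} with any rational ratio $\kappa>0$. Add a variable track $c$ whose integer slope differs from $k_a$ and $k_b$. Put junctions of type $2$ at $a\cap c$ and $c\cap b$, with slack tracks of slopes $(k_a+k_c)/2$ and $(k_c+\kappa k_b)/(1+\kappa)$. By \eqref{eq:junction} with $\gamma=0$, this imposes $t_c=t_a$ and $t_b-1=\kappa(t_a-1)$.

For each equation \eqref{eq:linear}, put a junction of type $2$ at an unused abscissa. Through it draw a horizontal slack track and new variable tracks $b_i$ of slopes $i\cdot\mathrm{sign}(\kappa_i)$, for $i=1,2,\ldots$. Link $a_i$ to $b_i$ with ratio $|\kappa_i|/i$. Then \eqref{eq:junction} becomes \eqref{eq:linear}.

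Each addition has one free parameter, an intercept or the height of a junction. Varying it translates every new track, and moves every new junction along an old track or a vertical line. So each unintended incidence, or coincidence of tracks or abscissae, excludes at most one value. We take the least positive integer that is not excluded.

The diagram does not depend on $r$. Let $\iota(\xi)$ be the state determined by $\xi$, which lies in $B(\eta/2)$ when $r$ is small. Then $\Sigma(\iota(\xi))$ is the system just described. In each elimination above, a group of equations was solved uniquely for a group of unknowns, with invertible Jacobian. Hence regularity is preserved.
\end{proof}

\section{The Network of a Diagram}\label{sec:network}

We now attach a network to a diagram, and record the properties that it shares with all nearby networks.

\subsection{Construction}
Fix a diagram with $T$ tracks, and put $N=2T$ and $\eta=1/(100T)$. Rescaling the axes and translating $x$ multiplies all slopes by a common factor, and replaces each $\Sigma(s)$ by an equivalent system. So we may assume that the junctions have abscissae in $(0,1)$ and that the tracks stay in $|y|<1/2$ over $|x|\leq6$.

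Choose a point on each pegged track, called its \textit{peg}, and one vertical line, called the \textit{gate}. Their abscissae are to be distinct rationals in $(0,1)$ at which no two tracks cross. The junctions, the pegs and the gate are the \textit{sites}, and $x_c$ denotes the abscissa of the site $c$.

We use positive rational constants $\delta,\tau,\nu,\mu,\varepsilon$, each sufficiently small in terms of everything before it. Put
$$
\lambda_b=(y-k_bx-h_b)/\delta,
$$
and call $\{|\lambda_b|\leq3\}$ the \textit{strip} of $b$. Choose $\delta$ so that the strips stay in $|y|<1$ over $|x|\leq6$, and so that two strips meet on a line $x=x_c$ only if their tracks do.

Let $\Delta(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ be the tent function. To each site we attach a compactly supported piecewise linear map $\psi_c:\R\to[0,1]^2$, viewed as a function of the height on the line $x=x_c$.
\begin{itemize}
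\item At a junction $J$ of type $j$, the $\lambda_b$ with $b\in J$ have a common restriction $\lambda$ to this line. Let $\psi_{c,j}$ be the trapezoid equal to $1$ for $|\lambda|\leq1-3\eta$ and to $0$ for $|\lambda|\geq1-2\eta$. Let $\psi_{c,3-j}=0$.
\item At the peg of $b$, let $\psi_{c,1}=0$ and $\psi_{c,2}=\Delta(\lambda_b+5/3)$.
\item At the gate, let $\psi_{c,1}=\psi_{c,2}$ be a sum of tents of height $1$ with disjoint supports. For each $b$, place $N+1$ evenly spaced tents in each of the two intervals $1+2\eta\leq\pm\lambda_b\leq1+3\eta$.
\end{itemize}
At its breakpoints, $\psi_c$ takes values in $\{0,1\}^2$. Let $P$ be the total number of breakpoints plus three times the number of sites. Put $R=P+(N+3)^2$, and let $K$ be $2R$ plus twice the number of sites. With $u$ ranging over $3+1/R,\,3+2/R,\ldots,4$, define
\begin{align*}
Z={}&-\left(\tfrac53,\tfrac43\right)+\sum_c\psi_c\Big(y-\frac{x-x_c}{\tau}\Big)+(1,1)\sum_c\Delta\Big(\frac{x-x_c}{\nu}\Big)\\
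&+(1,1)\left[\,2\sum_u\Delta\Big(\frac{y-100-2ux+u^2}{\nu}\Big)-K\sigma(x-5)-K\sigma(-x-5)\right].
\end{align*}
The terms indexed by $c$ activate the second layer at the sites. The terms indexed by $u$, which we call \textit{rails}, will force every network with the same function to use the same lines.

The lines along which $Z$ bends are the \textit{mask lines}. They are of three kinds.
\begin{itemize}
\item There are $P$ \textit{posts}. Each site has three vertical posts, the middle one being its \textit{axis}, and one post of slope $1/\tau$ for each breakpoint of $\psi_c$.
\item There are two \textit{walls}, $x=\pm5$.
\item Each rail has a middle line, its \textit{crest}, and two outer lines, its \textit{feet}. The region over $|x|<6$ between a crest and one of its feet is a \textit{flank}.
\end{itemize}
Over $|y|\leq150$, the terms of the site $c$ are supported in $|x-x_c|\leq151\tau$. Choose $\tau$ so that these intervals are disjoint and lie in $(0,1)$. The flanks lie in the rectangle $\mathcal R=[-6,6]\times[30,150]$. There the posts are disjoint, and those of each site are consecutive.

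The crests are tangent to a parabola. Any two of them cross at an abscissa in $(3,4)$, no three are concurrent, and their vertical order for $x>4$ is the reverse of their order for $x<3$. For small $\nu$, different rails overlap only near these crossings. The posts and walls cut the parts of the flanks over $-6<x<2$ and $9/2<x<6$ into convex quadrilaterals, which we call \textit{panels}.

Write $Z=\mathrm{const}+\sum W_i\,\sigma(l_i)$, with one neuron on each mask line. A compactly supported piecewise linear function of $t$ is a combination of functions $\sigma(t-t_i)$, and also a combination of functions $\sigma(t_i-t)$. So we may take $\partial_yl_i>0$ for the rails and $\partial_yl_i<0$ for the sloping posts. Together with the walls, this makes the gradients $\nabla l_i$ positively span the plane.

Put $\partial=\partial_x+\partial_y$. No mask line has slope $1$, so $\partial l_i\neq0$, and also $\partial\lambda_b>0$. Let $\omega_i=(2,1)$ if $\partial l_i>0$, and $\omega_i=(1,2)$ otherwise. Let $Y_b$ be the function \eqref{eq:Y} for $(\Lambda,E)=(\lambda_b,1)$. For a state $s$, define $\theta^\circ(s)$ by $v=(1,1)$, $C=0$ and
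\begin{equation}\label{eq:z}
z=Z-\mu\sum_i\omega_i\,\sigma(l_i)+\varepsilon\sum_bY_b(s_b)+(1,1)\sum_{\text{pegs }c}\gamma_c\,\Delta\Big(\frac{x-x_c}{\nu}\Big).
\end{equation}
It remains to specify $\gamma_c$. On the axis of the peg of $b$, the function $Z_2$ vanishes where $\lambda_b=-1$. We choose $\gamma_c=O(\mu)$ so that $z_2$ also vanishes there when $s=s^\circ$.

The first layer has $n=P+2+3R+N$ neurons, and our choice of $R$ gives
\begin{equation}\label{eq:count}
4(R-1)>n,\qquad 2(R-1)>R+N,\qquad R>\binom{N+2}{2}.
\end{equation}

\subsection{Nearby parameters}\label{sec:nearby}
Fix $s^*\in B(\eta/2)$, and let $\theta$ be any parameter sufficiently close to $\theta^\circ(s^*)$, possibly equal to it. Rescale so that $v=(1,1)$. If $(w^\pm,l^\pm)$ are the two neurons of $\theta$ belonging to the track $b$, define affine functions $\Lambda_b,E_b$ by
$$
w^-l^-+w^+l^+=\varepsilon(3E_b-\Lambda_b,\;3E_b+\Lambda_b).
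$$
They are close to $\lambda_b$ and $1$. Since $w^-$ and $w^+$ are linearly independent, $l^\pm$ lie in the span of $\Lambda_b$ and $E_b$. After rescaling, the two neurons therefore compute $\varepsilon Y_b(s_b)$, where $Y_b$ is now formed from $(\Lambda_b,E_b)$ and $s\in B(\eta)$ is close to $s^*$.

For any state $s'$, let $\theta(s')$ be obtained from $\theta$ by replacing $s$ with $s'$, and let $z(s')$ be the corresponding map. Thus $\theta=\theta(s)$ and $z=z(s)$. Write $\chi_b=\Lambda_b/E_b$. We keep the names of the mask lines, flanks and panels for their perturbed versions. On $\mathcal R$ we have $|\Lambda_b|>2|E_b|$ for all $b$, so no sliding line meets $\mathcal R$, and $z(s')=z$ there.

Each of the next three lemmas is checked for $\theta=\theta^\circ(s^*)$. Except where we say more, it then holds for nearby $\theta$ because it follows from finitely many strict inequalities on compact sets.

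\begin{lemma}\label{lem:weights}
The weight of each mask neuron has two distinct nonzero coordinates. If $s'\in B(4\eta)$ and $I$ is a nonempty set of first-layer neurons of $\theta(s')$, then $\sum_{i\in I}w_il_i$ is not constant.
\end{lemma}

\begin{proof}
The first claim follows from the terms $\mu\omega_i$, for small $\mu$. For the second, consider $\sum_{i\in I}(w_{i,2}-w_{i,1})\,\partial l_i$. A mask neuron contributes $(W_{i,2}-W_{i,1})\partial l_i+\mu|\partial l_i|$. The two neurons of a track contribute $2\varepsilon|s_b'^\pm|\,\partial\lambda_b/(s_b'^+-s_b'^-)>0$. So the sum is one of finitely many numbers independent of $\mu$ and $\varepsilon$, plus a positive number of size $O(\mu)$. It is nonzero when $\mu$ is small.
\end{proof}

The \textit{windows} of a site $c$ are the connected components of
$$
\{\,|x-x_c|\leq\nu,\ \ y-(x-x_c)/\tau\in\operatorname{supp}\psi_c\,\}.
$$
We do not perturb the windows or the strips. As $\nu\to0$ the windows shrink to segments of the line $x=x_c$, so each meets only the strips of the tracks used to define it.

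\begin{lemma}\label{lem:windows}
\begin{enumerate}
\item At each point outside the windows, either $z(s')$ is independent of $s'$, or both of its coordinates are negative for every state $s'$.
\item On a gate window belonging to $b$, we have $1+\eta<|\chi_b|<1+4\eta$.
\item On the window of a junction $J$ of type $j$, we have $|\chi_b|<1-\eta$ for $b\in J$, and $z_{3-j}(s')<0$ for every state $s'$. This window contains a convex open set $U_J$ on which $z_j>0$ and on which each $\chi_b$ with $b\in J$ takes every value in $[-1+4\eta,1-4\eta]$.
\item On the window of the peg of $b$, we have $z_1(s')<0$ for every state $s'$. There are a function $\zeta$ and a number $\pi_b$ such that, for $s'\in B(4\eta)$,
$$
\sigma(z_2(s'))=\sigma(\zeta)\text{ on this window}\iff s_b'^-\geq\pi_b.
$$
The number $\pi_b$ depends continuously on $\theta$ and equals $-1$ at $\theta^\circ(s^*)$.
\end{enumerate}
\end{lemma}

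\begin{proof}
(1) The coordinates of $Z$ are bounded above. The $\mu$-term of \eqref{eq:z} decreases linearly in every direction, because the $\nabla l_i$ positively span the plane. By \eqref{eq:bound}, it dominates the sliding terms when $\varepsilon$ is small, and it also dominates any small perturbation of the parameter. So both coordinates of every $z(s')$ are negative outside a fixed disc. Inside the disc, $z(s')$ can depend on $s'$ only on the strips. On the strips and outside the windows, both coordinates of $Z$ are at most $-1/3$. Indeed, for $|x|\geq6$ this follows from the choice of $K$, and for $|x|\leq6$ the rails vanish and at most one term indexed by a site is nonzero. By \eqref{eq:bound}, the other terms of \eqref{eq:z} are nonpositive or small on the disc.

(2), (3) These follow from the definition of $\psi_c$ when $\nu$ is small compared with $\tau\eta\delta$. Where $\psi_{c,i}=0$ on a window, we have $Z_i\leq-1/3$. For $U_J$, take a thin neighbourhood of the segment $|\lambda|\leq1-3\eta$ of the line $x=x_c$, on which $Z_j\geq1/3$.

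(4) The claim about $z_1$ follows in the same way. On this window $\chi_b<-1/2$, so for $s'\in B(4\eta)$,
$$
z_2(s')=\zeta+\varepsilon\,w_2^-(s'_b)\,\sigma(\Lambda_b-s_b'^-E_b),
$$
with $\zeta$ independent of $s'$. Let $o$ be the zero of $\zeta$ on the axis near $\lambda_b=-1$. Put $\pi_b=\chi_b(o)$ and $g=\Lambda_b-\pi_bE_b$. The choice of $\gamma_c$ gives $\pi_b=-1$ at $\theta^\circ(s^*)$. On the upper half of the window,
$$
Z_2=-(\lambda_b+1)-\frac{|x-x_c|}{\nu}+O\Big(\frac{|x-x_c|}{\tau\delta}\Big).
$$
It follows that $\zeta\leq-g/2$ wherever $g\geq0$ in the window. Near $o$ this holds because $\zeta$ and $g$ vanish at $o$, and the two affine pieces of $\zeta$ have gradients close to those of $Z_2$. Away from $o$ it holds because the corresponding inequality for $Z_2$ is strict.

Suppose $s_b'^-\geq\pi_b$. Wherever the sliding neuron is active, we have $0<\Lambda_b-s_b'^-E_b\leq g$, and so $\zeta\leq z_2(s')\leq-g/2+3\varepsilon g<0$. Hence $\sigma(z_2(s'))=\sigma(\zeta)$. If instead $s_b'^-<\pi_b$, then $z_2(s')>0=\zeta$ at $o$.
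\end{proof}

\begin{defin}
A \textit{rung} is a compact segment of a mask line that meets no other line of $\theta$, on which $z_1$ and $z_2$ are nowhere equal, and such that both are negative at one end and both are positive at the other.
\end{defin}

\begin{lemma}\label{lem:rungs}
\begin{enumerate}
\item Each mask line other than a crest has a rung in every flank that it crosses, and hence has at least $2(R-1)$ disjoint rungs.
\item Each crest has a rung over $-6<x<-5$ and a rung over $5<x<6$.
\item The axis of the gate has a rung in each gate window.
\item On a closed panel between two posts of the gate we have $z_1<z_2$. Both are positive on its crest side and negative on its foot side.
\end{enumerate}
\end{lemma}

\begin{proof}
Where a line as in (1) crosses a flank, $Z$ is the sum of $-(5/3,4/3)$, a constant in $\{0,1\}^2$, and a multiple of $(1,1)$ running from $0$ to $2$. So both coordinates change sign, and $Z_2-Z_1$ is a constant in $\frac13+\mathbb{Z}$. A slightly shortened crossing is therefore a rung. In (2) and (3) we have $Z_2-Z_1=1/3$, and the signs change because of the wall term or a tent of $\psi_c$. In (4), again $Z_2-Z_1=1/3$, and both coordinates are at least $1/3$ on the crest and at most $-1/3$ on the foot. Finally, $z$ is close to $Z$ on all of these sets.
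\end{proof}

\section{Structure of $\rho^{-1}(\theta)$}\label{sec:fibre}

Let $\theta=\theta(s)$ be as in Section \ref{sec:nearby}, and assume that $s_b^-\geq\pi_b$ for all pegged $b$. For a junction $J$ of type $j$, define the affine function
$$
\Phi^\theta_J(s')=\sum_{b\in J}w_j^-(s'_b)\,(\Lambda_b-s_b'^-E_b).
$$
Let $\Sigma^\theta$ be the system consisting of $\Phi^\theta_J(s')=\Phi^\theta_J(s)$ for all $J$ and $s_b'^-\geq\pi_b$ for all pegged $b$. For $J=(x_J,y_J)$, use the basis $(y-y_J)/\delta,\ (x_J-x)/\delta,\ 1$ of the affine functions. In these bases $\Sigma^\theta$ equals $\Sigma(s^*)$ when $\theta=\theta^\circ(s^*)$, and it is $C^1$-close to $\Sigma(s^*)$ for nearby $\theta$. This section proves the following description of the fibre.

\begin{proposition}\label{prop:fibre}
Every parameter in $\rho^{-1}(\theta)$ lies in the $H$-orbit of $\theta(s')$ for some solution $s'\in B(4\eta)$ of $\Sigma^\theta$. Conversely, $\theta(s')\in\rho^{-1}(\theta)$ for every solution $s'\in B(\eta)$.
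\end{proposition}

Put $f=\rho(\theta)$, and fix an arbitrary $\theta'$ with $\rho(\theta')=f$. Write $\bar z=(z_2,z_1)$. A line of $\theta'$ is \textit{foreign} if it is not a mask line, and a rung is \textit{clean} if no foreign line meets it.

\begin{lemma}\label{lem:cell}
Let $z$ and $z'$ be affine on a convex open set $U$. Suppose that $z_1$ and $z_2$ change sign in $U$ along distinct lines, and that $z_1+z_2$ is not constant on $U$. Then $v_1',v_2'>0$ and $C'=C$. If $\theta'$ is rescaled so that $v'=(1,1)$, then $z'=z$ on $U$ or $z'=\bar z$ on $U$.

The same conclusions hold on a neighbourhood of any clean rung.
\end{lemma}

\begin{proof}
On $U$, the function $f$ bends convexly along two distinct lines, while each $\sigma(z_j')$ bends along at most one. Comparing the bends shows that $v_j'>0$ and, after reordering, that $v_j'z_j'=\pm z_j$. Since $\sigma(t)-\sigma(-t)=t$, the sum of those $z_j$ that carry a minus sign equals $C'-C$. None of $z_1$, $z_2$, $z_1+z_2$ is constant, so there are no minus signs and $C'=C$.

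The hypotheses hold for a thin rectangle on either side of a clean rung. Since $z'$ is continuous and $z\neq\bar z$ on the rung, the same alternative holds on both sides.
\end{proof}

\begin{lemma}\label{lem:mask}
Every mask line is a line of $\theta'$, so there are at most $N$ foreign lines. Every mask line other than a crest has a clean rung.
\end{lemma}

\begin{proof}
Let $\ell=\{l_i=0\}$ be a mask line other than a crest. Each rung of $\ell$ contains two distinct points at which a coordinate of $z$ vanishes. At its other points, the normal derivative of $f$ jumps across $\ell$ by
$$
|\nabla l_i|\sum_{j:\,z_j>0}w_{i,j}.
$$
By Lemma \ref{lem:weights}, this jump changes as we pass either of the two points. If $z'$ were affine near such a point, then $f$ would locally be a constant plus a combination of two ReLUs of affine functions, and the jump would not change. So each of these points lies on a line of $\theta'$. There are at least $4(R-1)>n$ of them on $\ell$, and any other line contains at most one. Hence $\ell$ is a line of $\theta'$.

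This accounts for $n-R-N$ lines, so at most $R+N$ lines are foreign. By \eqref{eq:count}, $\ell$ has a clean rung. Lemma \ref{lem:cell} now gives $v_1',v_2'>0$, so $f$ is convex near every point that lies on no line of $\theta'$. Near a point of a crest with $-4<x<-1$, the function $f=z_1+z_2+C$ is concave and not affine. So the crests are lines of $\theta'$ as well.
\end{proof}

We now have $C'=C$, and we rescale so that $v'=(1,1)$. By Lemma \ref{lem:weights}, $z$ and $\bar z$ have different kinks along each mask line. So the same alternative of Lemma \ref{lem:cell} holds at all clean rungs of a given mask line.

\begin{lemma}\label{lem:gate}
After possibly exchanging the two second-layer neurons of $\theta'$, we have $z'=z$ near every clean rung of every post of the gate.
\end{lemma}

\begin{proof}
It suffices to show that two consecutive posts of the gate have the same alternative. The upper flanks contain $R$ disjoint closed panels between these two posts. The two posts and the foreign lines have at most $\binom{N+2}{2}<R$ pairwise intersection points, so one of these panels contains no such point. In particular, the rungs on its two post sides are clean.

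The foreign lines that meet this panel run from its crest side to its foot side without meeting each other. By Lemma \ref{lem:rungs}(4), Lemma \ref{lem:cell} applies to each of the pieces into which they cut it. Since $z_1<z_2$ throughout the panel, adjacent pieces have the same alternative.
\end{proof}

We make this exchange if necessary.

\begin{lemma}\label{lem:foreign}
The parameter $\theta'$ has $n$ distinct lines. There is a state $s'$ with $|s_b'^\pm|<1+4\eta$ for all $b$ such that $z'=z(s')$.
\end{lemma}

\begin{proof}
We first find the foreign lines. Fix a track $b$. The axis of the gate has $N+1$ disjoint rungs in the gate windows on each side of $b$, so it has a clean one on each side. Let $I_b$ be a segment of the axis joining these two rungs. The only mask lines that meet $I_b$ are posts of the gate, and by Lemma \ref{lem:gate} the map $z'-z$ has no kink along them. So near $I_b$,
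$$
z'-z=(\text{affine})+\sum w'\sigma(l')-\varepsilon Y_b(s_b).
$$
Here the sum is over the foreign lines that cross $I_b$, and their equations $l'$ are chosen to be positive at its upper end. Since $z'-z$ vanishes near both ends of $I_b$,
\begin{equation}\label{eq:rank}
\sum w'l'=\varepsilon(3E_b-\Lambda_b,\;3E_b+\Lambda_b).
\end{equation}
The two coordinates on the right are linearly independent, so at least two foreign lines cross $I_b$.

The $T$ segments $I_b$ are disjoint and collinear, and there are at most $N=2T$ foreign lines. Hence exactly two cross each $I_b$, there are no others, and $\theta'$ has $n$ distinct lines. By \eqref{eq:rank}, the equations of the two lines crossing $I_b$ lie in the span of $\Lambda_b$ and $E_b$. We may therefore take them to be $\Lambda_b-s_b'^\pm E_b$, with $|s_b'^\pm|<1+4\eta$ by Lemma \ref{lem:windows}(2). Uniqueness in \eqref{eq:pair} shows that the weights are $\varepsilon w^\pm(s_b')$. Thus $z'-z(s')$ can have kinks only along mask lines.

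We next show that it has none. No foreign line meets $\mathcal R$, so Lemma \ref{lem:cell} applies to every panel, and panels that share a rung have the same alternative. The panels of a flank over $-6<x<2$ form a chain that passes the posts of the gate, so $z'=z$ on all of them. Hence $z'$ and $z$ have equal kinks along the posts, the left wall and the crests. The rungs at the right ends of the crests then force $z'=z$ on the panels over $9/2<x<6$. So the kinks along the right wall agree too.

The order of the rails reverses between $x=-4$ and $x=19/4$. Hence each foot faces a foot of a neighbouring rail at one of these two abscissae. A vertical segment between the two corresponding flanks crosses only these two feet, say $\{l=0\}$ and $\{\tilde l=0\}$, with $l$ and $\tilde l$ increasing upward. Let $d|l|$ and $\tilde d|\tilde l|$ be the kinks of $z'-z$ along them. Since $z'-z$ vanishes near both ends of the segment, $dl+\tilde d\tilde l=0$. The two lines are distinct, so $d=\tilde d=0$.

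Therefore $z'-z(s')$ is affine. It vanishes on the panels, so it is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fibre}]
Let $s'$ be given by Lemma \ref{lem:foreign}, and let $J$ be a junction of type $j$. By Lemma \ref{lem:windows}(3), on the window of $J$ we have $\sigma(z_j(s'))=f-C=\sigma(z_j)$. So $z_j(s')=z_j$ on $U_J$, that is,
\begin{equation}\label{eq:onU}
\sum_{b\in J}Y_{b,j}(s_b')=\sum_{b\in J}Y_{b,j}(s_b)=\Phi_J^\theta(s)\quad\text{on }U_J.
\end{equation}
The right side is affine. The neurons on the left have distinct lines and nonzero weights, so none of their lines meets $U_J$. For each $b\in J$, the set $U_J$ therefore lies below both lines of $b$, between them, or above both.

Apply $\delta\,\partial_y$ to \eqref{eq:onU}, and disregard errors that tend to zero as $\theta\to\theta^\circ(s^*)$. If $U_J$ lies between the two lines of $b$, then $s_b'$ is within $4\eta$ of $(-1,1)$, and $b$ contributes $w_j^-(s_b')\leq j+12\eta$. In the other two cases $b$ contributes $0$ or $(-1)^j$, which is at most $j-1$. On the right side, every $b\in J$ contributes at least $j-12\eta$. Since $24\eta T<1/2$, the other two cases cannot occur.

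Every track contains a junction, so $s'\in B(4\eta)$, and \eqref{eq:onU} says that $\Phi_J^\theta(s')=\Phi_J^\theta(s)$. On the window of a peg we have $f-C=\sigma(\zeta)$, because $s_b^-\geq\pi_b$. Lemma \ref{lem:windows}(4) then gives $s_b'^-\geq\pi_b$. So $s'$ solves $\Sigma^\theta$.

The parameters $\theta'$ and $\theta(s')$ have the same $n$ distinct lines and the same kinks. After permuting and rescaling, each neuron $(w_i,l_i)$ of $\theta(s')$ thus appears in $\theta'$ as $(w_i,\pm l_i)$. Since $z'=z(s')$, the sum of $w_il_i$ over the neurons with a minus sign is constant. By Lemma \ref{lem:weights} there are no such neurons. The biases then agree as well, so $\theta'\in H\cdot\theta(s')$.

Conversely, let $s'\in B(\eta)$ solve $\Sigma^\theta$. We use Lemma \ref{lem:windows} to see that $\sigma(z(s'))=\sigma(z)$ everywhere. Outside the windows this is (1). On a gate window, $z(s')=z$ by (2). On the window of a junction of type $j$, part (3) gives $z_j(s')-z_j=\varepsilon(\Phi_J^\theta(s')-\Phi_J^\theta(s))=0$, while the other coordinate is negative. On the window of a peg, it follows from (4).
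\end{proof}

\begin{corollary}\label{cor:product}
Suppose that the solution set $S$ of $\Sigma^\theta$ in $B(4\eta)$ lies in $B(\eta)$. Then $(h,s')\mapsto h\cdot\theta(s')$ is an equivariant homeomorphism $H\times S\to\rho^{-1}(\theta)$. It is a smooth embedding if $\Sigma^\theta$ is regular on $B(4\eta)$.
\end{corollary}

\begin{proof}
The map is onto by Proposition \ref{prop:fibre}. As $s'$ ranges over $B(\eta)$, the $n$ lines of $\theta(s')$ range over disjoint compact sets of lines, since the sliding lines cross the gate in disjoint intervals. So the lines of $h\cdot\theta(s')$ determine $s'$ and the first-layer permutation. The norms of the $\nabla l_i$ and the output weights determine the scalings. The weight of any mask neuron determines the second-layer permutation, by Lemma \ref{lem:weights}. This gives an inverse that is locally the restriction of a smooth map.
\end{proof}

\section{Proofs of Theorems \ref{thm:all}, \ref{thm:generic} and \ref{thm:complexity}}\label{sec:proofs}

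\begin{proof}[Proof of Theorem \ref{thm:all}]
A finite simplicial complex on $d$ vertices is homeomorphic to the set $X\subset\R^d$ defined by $\xi_i\geq0$, $\sum\xi_i=1$, and $\prod_{i\in I}\xi_i=0$ for every non-face $I$. Take the diagram of Proposition \ref{prop:diagram}, the value of $\eta$ from Section \ref{sec:network}, and any $\xi\in X$. By Corollary \ref{cor:product}, the parameter $\theta^\circ(\iota(\xi))$ has reduced fibre $\iota(X)\simeq X$.

Conversely, suppose that $\rho^{-1}(\theta)\simeq H\times X$ in some architecture, with $X$ compact. At no point of the fibre does a hidden neuron have zero incoming weights and bias. Otherwise we could set its outgoing weights to zero and obtain a point of the fibre with nontrivial stabilizer.

Let $S$ be the part of the fibre where the vector of incoming weights and bias of every hidden neuron has norm one. Equality of realizations is a first-order condition, so $S$ is semialgebraic. Let $H^0$ be the group of scalings. Normalizing one layer after another gives
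$$
S\simeq\rho^{-1}(\theta)/H^0\simeq(H/H^0)\times X.
$$
So $X$ is homeomorphic to a union of components of the compact semialgebraic set $S$, and hence to a finite simplicial complex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(1) Attach an open collar to the boundary of $M$, obtaining a manifold $M^+$ without boundary. Choose a smooth $g:M^+\to\R$ with $M=\{g\geq0\}$ and with $0$ as a regular value. Since $M^+$ is stably parallelizable, it embeds in some $\R^d$ with trivial normal bundle. Identify a tubular neighbourhood with $M^+\times\R^e$, and put
$$
F(m,u)=u,\qquad G(m,u)=g(m)-|u|^2.
$$
The set $\{G\geq0\}$ is compact. After modifying $F$ and $G$ away from it, we can extend them smoothly to $\R^d$ with $G<0$ elsewhere. The system $F=0$, $G\geq0$ is then regular, with solution set $M$.

Take a closed ball of integer radius about the origin that contains $M$ in its interior. Approximate $F$ and $G$ in $C^1$ on this ball by rational polynomials, and append the inequality defining the ball. By Lemma \ref{lem:stability}, we obtain a regular polynomial system whose solution set $X$ is diffeomorphic to $M$.

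Apply Proposition \ref{prop:diagram}. Choose $\xi\in X$ at which all inequalities are strict, and put $s^*=\iota(\xi)$. For every $\theta$ near $\theta^\circ(s^*)$, we have $s_b^->\pi_b$ for all pegged $b$, and $\Sigma^\theta$ is $C^1$-close to the regular system $\Sigma(s^*)$. By Lemma \ref{lem:stability}, the solution set of $\Sigma^\theta$ in $B(4\eta)$ lies in $B(\eta)$ and is diffeomorphic to $M$. Corollary \ref{cor:product} gives the claim. The final assertion follows because every finite simplicial complex is homotopy equivalent to a compact smooth domain in a Euclidean space.

(2) Let $M$ be the closed manifold, and let $V\subset\Omega$ be a semialgebraic set containing exactly one point of each fibre. Apply Hardt's theorem to the first projection of
$$
\{(\theta,\theta')\in V\times\Omega:\rho(\theta)=\rho(\theta')\}.
$$
The second projection of this set is a continuous bijection onto $\Omega$. We obtain finitely many cells $V_i$, fibres $F_i$, and continuous semialgebraic injections $V_i\times F_i\to\Omega$. Their images partition $\Omega$, and the fibre of every point in the $i$-th image is homeomorphic to $F_i$.

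By hypothesis, some image is non-null and contains a parameter with reduced fibre $M$. Then $V_i\times F_i\simeq V_i\times H\times M$ is a topological manifold of dimension $\dim\Omega$. By invariance of domain, $M\times\R^k$ is homeomorphic to an open subset of $\Omega$ for some $k$. In particular, $M\times\R^k$ has a parallelizable smooth structure.

Suppose $\dim M\geq5$. The product structure theorem \cite[Essay I, Theorems 4.1 and 5.1]{KS} says that every smooth structure on $M\times\R^k$ is diffeomorphic to the product of $\R^k$ with a smooth structure on $M$. That structure on $M$ is then stably parallelizable.

Suppose $\dim M\leq4$. By Theorem \ref{thm:all}, $M$ is triangulable, and hence smoothable. (In dimension four this uses the three-dimensional Poincar\'e conjecture.) Stiefel--Whitney classes and rational Pontryagin classes are topological invariants, so those of $M\times\R^k$, and hence those of $M$, vanish. A closed smooth manifold of dimension at most four with $w_1=w_2=0$ and rationally trivial $p_1$ is stably parallelizable.
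\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
We show that non-identifiability is $\exists\R$-complete. For membership, it suffices to give a real witness that can be verified with polynomially many arithmetic operations and comparisons \cite{EHM}. If some $l_i$ or $v_j$ is zero, then certain weights have no effect, and changing which of them vanish leaves the orbit. So $\theta$ is not identifiable.

Otherwise the witness is a parameter $\theta'\in\rho^{-1}(\theta)$ outside $H\cdot\theta$. The lines of $\theta$ and $\theta'$ cut the plane into $O(n^2)$ cells, and the second layers cut each cell by at most four further lines. We compare the two functions on each piece. To compare orbits, note first that $\theta'\notin H\cdot\theta$ if some $l_i'$ or $v_j'$ is zero. If none is, normalize both parameters so that $|v_j|=1$ and each $l_i$ has coefficient vector of maximum norm one. Then compare the sorted lists of neurons, and the remaining data, for both orders of the second layer.

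For hardness, we use that it is $\exists\R$-complete to decide whether integer polynomials $Q_i$ of degree at most two have a common zero in the closed unit ball \cite[Lemma 3.9]{Sch}. Let
$$
X=\{(\xi,u):\ u^2=u,\ \ u\,Q_i(\xi)=0\text{ for all }i,\ \ |\xi|^2\leq u\}.
$$
This set contains the origin, and it contains another point exactly when such a zero exists. By Corollary \ref{cor:product}, the rational parameter $\theta^\circ(\iota(0))$ fails to be identifiable exactly in that case.

It remains to compute this parameter in polynomial time. The degrees are at most three, so Step 1 of Proposition \ref{prop:diagram} uses polynomially many operations, nested to bounded depth. Step 3 excludes polynomially many values at each stage, so the diagram has polynomial bit size, and $P$, $R$ and $n$ are polynomial. Six small constants remain: $r,\delta,\tau,\nu,\mu,\varepsilon$. Each need only be small compared with nonzero rational expressions of polynomial bit size in the data that precede it. This includes the exponentially many sums in Lemma \ref{lem:weights}, since they have a common denominator of polynomial bit size. So each constant can be taken to be $2^{-m}$, where $m$ is a fixed polynomial in the bit size of the preceding data. With only six such choices, the total size is polynomial.
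\end{proof}

\begin{remark}
Theorem \ref{thm:all} and the hardness in Theorem \ref{thm:complexity} hold for the architectures $(m,n,2,k)$ with any fixed $m\geq2$ and $k\geq1$. Give the new inputs and outputs zero weights and biases. The first output of any equivalent network, restricted to any plane parallel to the original one, lies in the fibre computed above. All lines occurring in that fibre meet a fixed bounded set, so the weights of the new inputs must vanish. Those of the new outputs vanish because $1,\sigma(z_1),\sigma(z_2)$ are linearly independent. We have proved Theorem \ref{thm:generic}(1) only for two inputs.
\end{remark}

\begin{remark}
Let $a\neq0$ be a real algebraic number. The set $X=\{0,a\}$ is defined by rational polynomial equations and weak inequalities. Our construction gives a rational parameter whose fibre consists of exactly two orbits. Since $\iota^{-1}$ is rational, the weights and biases of any parameter in the second orbit generate a field containing $a$. So even discrete hidden symmetries cannot in general be expressed by radicals in the weights. The analogous statement for training is \cite[Theorem 4]{BHJMW}.
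\end{remark}

\end{document}
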